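\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\bm{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\uv}{\underline{v}}
\newcommand{\ov}{\overline{v}}
\newcommand{\oD}{\overline{\Delta}}

\title{Higher-Order Dominance Among All Valid Lower Confidence Bands for the Optimal Welfare:\\ Sharp Constants and Saturation at $N^{-3/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
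Suboptimal policies can tighten a lower confidence band (LCB) for the optimal welfare. Ponomarev and Semenova (2024) showed that a normal approximation to this gain, computed for $t$-test bands, has worst-case order $N^{-(1+\delta)/2}$ under a margin condition with exponent $\delta$. We determine the gain itself, optimizing over all LCBs with finite-sample coverage. Its worst-case order is $N^{-(1+\min\{\delta,2\})/2}$. For $\delta<2$ we find the sharp constant. It strictly exceeds the sharp constant of the original approximation, which we obtain for every $\delta$. For $\delta>2$ the approximation has the wrong order: a gain of order $N^{-3/2}$ remains possible even when treatment effects are bounded away from zero. The upper bounds rest on an expansion of the best attainable LCB whose error is $O(N^{-3/2})$ for every policy class, without margin, uniqueness, or Cram\'er conditions.
\end{abstract}

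\noindent\texttt{Keywords:} policy learning, optimal welfare, lower confidence band, margin condition, higher-order efficiency\\
\noindent\texttt{JEL Numbers:} C12, C14, C44

\section{Introduction}

An agency that has run an experiment often needs to certify how much a well-targeted program could achieve. A lower confidence band (LCB) for the optimal welfare is such a certificate. Since no policy outperforms the best one, an LCB for the welfare of any feasible policy will do, and a slightly worse policy may be evaluated with much less noise.

\citet{PS}, henceforth PS, quantified this trade-off. They compared the $t$-test band of a policy $G$ with that of the optimal policy $G^*$ by means of
\[
\Delta_G=N^{-1/2}z_{1-\alpha}(\sigma_{G^*}-\sigma_G)-(W_{G^*}-W_G),
\]
where $W_G$ is welfare and $\sigma_G^2$ is its efficiency bound. Their Proposition 1 gives an example in which $\Delta_G$ has order $N^{-1/2}$. Their Proposition 2 shows that, under a margin condition with exponent $\delta$, the largest value of $\Delta_G$ has order $N^{-(1+\delta)/2}$.

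These results leave open how much can really be gained. The comparison covers only $t$-test bands of deterministic policies. Moreover, $\Delta_G$ comes from a normal approximation that misplaces each band by an amount of order $N^{-1}$. For $\delta\ge1$, which includes the leading case of a treatment effect with bounded density, the neglected terms are at least as large as the one being studied.

We remove both limitations. We take the best LCB for the optimal welfare, and the best LCB for the welfare of the known policy $G^*$, among all procedures with finite-sample coverage. We call the difference between them, at a given quantile, the \emph{exact LCB gap} $\Gamma_N$. Our main result, Proposition \ref{prop:main}, is that under the assumptions of PS
\[
\sup_P\Gamma_N(P)\asymp N^{-(1+\min\{\delta,2\})/2},\qquad \delta\in(0,\infty].
\]
For $\delta<2$, the rate of PS therefore applies to all valid procedures, and we give the sharp constant. For $\delta>2$ it does not: the gain saturates at $N^{-3/2}$, however large the margin exponent. We also close the gap between the two constants in Proposition 2 of PS.

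Our second contribution is the efficiency bound behind this result. For every policy class and every regular data-generating process (DGP), we compute the best attainable quantile of a valid LCB up to $O(N^{-3/2})$ and construct a valid band that attains it. One consequence is a necessary and sufficient condition for first-order dominance along any given sequence of DGPs.

\medskip\noindent\textbf{Related Literature}\quad
We work in the treatment choice framework of \citet{Manski} and \citet{KT}, and PS is the closest paper. The optimal welfare is not a regular parameter at ties \citep{HP,LvdL}. Methods that allow for ties include \citet{LvdL}, \citet{Whitehouse}, and \citet{Namkoong}. The last paper, like Section 5 of PS, optimizes an LCB over mixtures of policies. \citet{SLS} and \citet{XG} show that averaging over tied treatments shortens confidence intervals. \citet{CLRS} and \citet{BBM} study the frontier between welfare and precision, and the latter emphasize the role of randomized policies. Thus the usefulness of randomization is known. Our question is what any valid procedure can gain at orders smaller than $N^{-1/2}$.

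In Gaussian models, convex duality gives exactly optimal one-sided intervals \citep{Donoho,AK}. We take the quantile criterion from the latter paper. Our least favorable distribution reflects the familiar duality between standard deviation penalties and $\chi^2$-neighborhoods \citep{DN}. Second-order power envelopes for smooth functionals are classical \citep{BCvZ,Pfanzagl}, and for a single policy the skewness term in our expansion is the one that theory predicts. Exactly valid and asymptotically efficient inference on a single mean is studied by \citet{RW}, \citet{Ming}, \citet{MR}, and \citet{ZD}. Here the functional is a nonsmooth supremum, coverage must hold over the whole model, and the remainder must be uniform over DGPs and policy classes. To our knowledge, neither this expansion nor the saturation of the gain has appeared before.

Section \ref{sec:setup} defines the exact gap. Section \ref{sec:first} gives the efficiency bound and characterizes first-order dominance. Section \ref{sec:margin} states the main result. Section \ref{sec:band} constructs the band, and Section \ref{sec:concl} concludes. All proofs are in Appendices \ref{app:A} and \ref{app:B}.

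\section{Setup}\label{sec:setup}

\subsection{Policies and Welfare}

The data are $N$ independent copies of $Z=(D,Y,X)$, with treatment $D\in\{0,1\}$, outcome $Y=Y(D)$, and covariates $X\in\X$. They come from an experiment, so $D$ is independent of $(Y(1),Y(0))$ given $X$, and the propensity score $\pi(x)$ is known. Under the true distribution $P$, let $m(d,x)$ and $\sigma^2(d,x)$ be the conditional mean and variance of $Y(d)$, and let $\tau(x)=m(1,x)-m(0,x)$. We maintain the regularity conditions of Proposition 2 in PS.

\begin{assumption}[Regularity]\label{ass:reg}
For constants $\kappa\in(0,1/2)$, $M<\infty$, and $\us>0$, we have $|Y|\le M/2$, $\kappa<\pi(x)<1-\kappa$, and $\sigma^2(d,x)\ge\us^2$ for all $(d,x)$.
\end{assumption}

A policy is a measurable set $G\subseteq\X$. A randomized policy is a measurable map $g:\X\to[0,1]$, and we identify $G$ with its indicator. Write $g_1=g$, $g_0=1-g$, $\pi_1=\pi$, and $\pi_0=1-\pi$. Welfare is $W_g=\E[\sum_d g_d(X)m(d,X)]$.

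Let $\mathbf{Q}$ consist of all distributions of $Z$ with propensity score $\pi$ and $|Y|\le M/2$. Welfare under $Q\in\mathbf Q$ is written $W_g(Q)$, and quantities without such an argument refer to $P$. For any measurable $\mu$ with $|\mu|\le M/2$, the score
\begin{equation}\label{eq:score}
\psi_{g,\mu}(Z)=\sum_{d\in\{0,1\}}g_d(X)\Big(\mu(d,X)+\frac{\one\{D=d\}}{\pi_d(X)}\big(Y-\mu(d,X)\big)\Big)
\end{equation}
is bounded and has mean $W_g(Q)$ under every $Q\in\mathbf Q$. The efficient score at $P$ is $\psi_g=\psi_{g,m}$. Define
\[
\sigma_g^2=\Var(\psi_g),\qquad u_g=(\psi_g-W_g)/\sigma_g,\qquad \gamma_g=\E[u_g^3].
\]

\subsection{Valid Lower Confidence Bands}

Fix $\alpha\in(0,1/2)$ and a nonempty policy class $\G$. A possibly randomized statistic $L$ is a \emph{valid LCB for $\G$} if
\begin{equation}\label{eq:valid}
Q\Big(L\le\sup_{G\in\G}W_G(Q)\Big)\ge1-\alpha\qquad\text{for all }Q\in\mathbf Q.
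\end{equation}
No other restriction is placed on $L$. Fix $\beta\in(\alpha,1)$. The highest welfare level that can be certified with probability $\beta$ under $P$ is
\begin{equation}\label{eq:B}
B_N(\G;P)=\sup\{t:\ P(L\ge t)\ge\beta\text{ for some valid LCB $L$ for }\G\}.
\end{equation}
For $\beta=1/2$ this is the largest attainable median. Letting $\beta$ vary traces out the envelope of the classical accuracy criterion \citep[Section 3.5]{LR}.\footnote{Means are not suitable for ranking all valid bands. A band that reports $M/2$ with probability $\alpha/2$, and a consistent level-$\alpha/2$ band otherwise, is valid and has mean above the true welfare for large $N$.}

\subsection{An Exact Criterion for LCB Ranking}

Suppose that $G^*$ maximizes $W_G$ over $\G$ under $P$. The \emph{exact LCB gap} is
\begin{equation}\label{eq:Gamma}
\Gamma_N(P)=B_N(\G;P)-B_N(\{G^*\};P).
\end{equation}
The second term is the best that an oracle can do when it is told $G^*$ and reports on that policy. Every valid LCB for $\{G^*\}$ is valid for $\G$. Hence $\Gamma_N\ge0$, and $\Gamma_N$ measures all that the remaining policies add.

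Put $a=z_{1-\alpha}$, $b=z_\beta$, and $\lambda=(a+b)/\sqrt N>0$, where $z_p$ is the standard normal $p$-quantile. Let $\mathcal C$ be the closed convex hull of $\G$ in $L^2(P)$. The approximate gaps are
\begin{equation}\label{eq:Delta}
\Delta_g=\lambda(\sigma_{G^*}-\sigma_g)-(W_{G^*}-W_g),\qquad \oD_N(P)=\sup_{g\in\mathcal C}\Delta_g.
\end{equation}
For $\beta=1/2$ and $g=G$, this is the criterion of PS.

Throughout, $c$ and $C$ are positive constants whose values may change. These constants, and those implicit in $O(\cdot)$ and in ``$N$ large,'' depend only on $(\alpha,\beta,M,\kappa,\us)$, and also on $(\delta,\eta)$ when Assumption \ref{ass:margin} below is imposed.

\section{Efficiency Bound and First-Order Dominance}\label{sec:first}

\subsection{The Best Attainable Band}

For each $t>0$, the criterion $W_g-t\sigma_g$ has a unique maximizer $g^t$ in $\mathcal C$ (Lemma \ref{lem:geom}). Let $V(t)$ be the maximal value, and put $\omega=(a+b)(2a+b)/6$.

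\begin{proposition}[Second-Order Efficiency Bound]\label{prop:bound}
For every $P$ satisfying Assumption \ref{ass:reg}, every nonempty class $\G$, and every $N$,
\[
\Big|B_N(\G;P)-V(\lambda)-\frac{\omega}{N}\,\sigma_{g^\lambda}\gamma_{g^\lambda}\Big|\le CN^{-3/2}.
\]
\end{proposition}

The constant does not depend on the complexity of $\G$. Ties, near-ties, and discrete outcomes are all allowed. The result says that, up to $O(N^{-3/2})$, no valid procedure improves on a well-calibrated band for a single randomized policy.

The skewness term may be much larger than $\oD_N$. However, when $\oD_N$ is small, $g^\lambda$ is close to $G^*$, so the two skewness terms in \eqref{eq:Gamma} nearly cancel.

\begin{proposition}[Exact and Approximate Gaps]\label{prop:gap}
For every $P$ satisfying Assumption \ref{ass:reg}, every class $\G$ containing a maximizer $G^*$, and every $N$,
\[
\Big|\Gamma_N(P)^{1/2}-\oD_N(P)^{1/2}\Big|\le CN^{-3/4}.
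\]
In particular, $\Gamma_N/\oD_N\to1$ along any sequence with $N^{3/2}\oD_N\to\infty$.
\end{proposition}

\subsection{First-Order Dominance}

For the rest of this section and in Section \ref{sec:margin}, $\G$ is the class of all policies, so that $\mathcal C$ contains all randomized policies. Let $v_*(x)$ be the value of $\sigma^2(d,x)/\pi_d(x)$ at the treatment that $G^*$ assigns to $x$, and let $v_\circ(x)$ be its value at the other treatment. Define
\[
I_N(P)=\E\bigg[\Big(\frac{v_*(X)}{\sigma_{G^*}}-\frac{|\tau(X)|}{\lambda}\Big)_+\bigg].
\]

\begin{proposition}[Characterization of First-Order Dominance]\label{prop:first}
Under Assumption \ref{ass:reg},
\[
cI_N(P)^2-CN^{-1/2}\le\sqrt N\,\Gamma_N(P)\le(a+b)I_N(P)+CN^{-1/2}.
\]
Hence, along any sequence $P_N$, we have $\sqrt N\,\Gamma_N(P_N)\to0$ if and only if $I_N(P_N)\to0$.
\end{proposition}

The example in Proposition 1 of PS uses a large difference between the variances of the two arms. Proposition \ref{prop:first} shows that no difference is needed, since $v_\circ$ does not enter $I_N$. At a fixed $P$, first-order dominance occurs exactly when $P(\tau(X)=0)>0$.

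\section{Margin Condition and Exact Higher-Order Dominance}\label{sec:margin}

We now add the margin condition of \citet{Tsybakov}.

\begin{assumption}[Margin Condition]\label{ass:margin}
For given $\eta>0$ and $\delta\in(0,\infty]$, $P(|\tau(X)|<t)\le(t/\eta)^\delta$ for all $t\in[0,\eta)$. For $\delta=\infty$, this means $|\tau(X)|\ge\eta$ almost surely.
\end{assumption}

Let $\mathbf P$ be the class of DGPs on $\X=[0,1]$, each with its own propensity score, that satisfy Assumptions \ref{ass:reg} and \ref{ass:margin}. Put $\ov=M^2/(4\kappa)$ and $\uv=\us^2/(1-\kappa)$. For $\delta<\infty$, define
\[
K_0=\frac{1}{(1+\delta)\eta^\delta}\Big(\frac{\ov-\uv}{2\sqrt{\uv}}\Big)^{1+\delta},\qquad
K_1=\frac{1}{(1+\delta)(2+\delta)\eta^\delta}\cdot\frac{\ov}{\ov+\uv}\Big(\frac{\ov}{\sqrt{\uv}}\Big)^{1+\delta}.
\]

\begin{proposition}[Exact Higher-Order Dominance]\label{prop:main}
Suppose that $\mathbf P$ is nonempty.
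\begin{enumerate}
\item For every $\delta\in(0,\infty)$, as $N\to\infty$,
\[
\sup_{P\in\mathbf P}\sup_{G\subseteq\X}\Delta_G=(K_0+o(1))\lambda^{1+\delta},\qquad
\sup_{P\in\mathbf P}\oD_N(P)=(K_1+o(1))\lambda^{1+\delta}.
\]
\item For $\delta\in(0,2)$, as $N\to\infty$,
\[
\sup_{P\in\mathbf P}\Gamma_N(P)=(K_1+o(1))\,(z_{1-\alpha}+z_\beta)^{1+\delta}N^{-(1+\delta)/2}.
\]
\item For $\delta\in[2,\infty]$, $\sup_{P\in\mathbf P}\Gamma_N(P)\le CN^{-3/2}$. If also $\max\{\eta,\us\}<M/8$, then for $N$ large,
\[
\sup_{P\in\mathbf P}\Gamma_N(P)\ge cN^{-3/2}.
\]
\end{enumerate}
The upper bounds hold on any covariate space.
\end{proposition}

With $\beta=1/2$, the first statement of Part 1 is Proposition 2 of PS with matching constants. Part 2 replaces the approximation by the exact gain over all valid bands. Since $K_1/K_0>2^{1+\delta}/(2+\delta)>1$, deterministic policies miss a fixed share of the worst-case gain. When $\delta=1$, that share exceeds one quarter.

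Part 3 shows that the rate stops improving at $\delta=2$. The DGPs in its proof have a binary covariate, a balanced design, and $|\tau(X)|\ge\eta$. For them $\oD_N=0$ when $N$ is large, so by the approximate criterion no policy, randomized or not, offers any gain. It follows that the orders of the remainders in Propositions \ref{prop:bound} and \ref{prop:gap} cannot be improved.

\begin{remark}[Why the gain saturates]
When outcomes are discrete, the most powerful test of a welfare level can be indifferent on an event of probability of order $N^{-1/2}$. Adjusting the test for a nuisance parameter costs nothing as long as the adjustment is confined to that event. An adjustment that must leave the event costs power of order $N^{-1}$, which is $N^{-3/2}$ in units of welfare.

In our construction, the nuisance parameters describe a group with a bounded expected number of sampled members. The oracle must allow for this group doing very badly under treatment, which calls for a large adjustment. A band for the optimal welfare can fall back on not treating the group, so a small adjustment suffices. As in the variance bounds of \citet{Barankin}, a distant value of the nuisance parameter determines the answer.
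\end{remark}

\begin{remark}[Scope]
Like the criterion of PS, $\Gamma_N$ compares procedures that may be tuned to $P$, although their coverage must hold at every $Q$. The upper bound in Proposition \ref{prop:bound} applies to all valid data-driven bands, but we do not claim that one band attains it at every $P$. The DGPs in Part 3 depend on $N$ and have discrete outcomes. We leave open whether smoothness of the outcome distribution would allow a faster rate. The number $M/8$ has not been optimized.
\end{remark}

\section{A Valid Band That Attains the Bound}\label{sec:band}

Choose a randomized policy $g$, a function $\mu$ with $|\mu|\le M/2$, and a number $\varsigma\ge\us$. They may come from an independent pilot study. Let $U$ be independent of the data, with density proportional to $(\sin(x/4)/x)^4$. For constants $A,A'>0$, define
\[
f_N(x)=x-\frac{a}{2\sqrt N}x^2+\frac{2a^2+1}{6N}x^3,\qquad
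T_N(t)=\frac1{\sqrt N}\bigg(\sum_{i=1}^Nf_N\Big(\frac{\psi_{g,\mu}(Z_i)-t}{\varsigma}\Big)+AU\bigg).
\]
The derivative of $f_N$ has negative discriminant, so $T_N$ is a strictly decreasing cubic. Let $\widehat{LCB}$ be the unique solution of
\begin{equation}\label{eq:band}
T_N(\widehat{LCB})=a/2+A'/N.
\end{equation}

\begin{proposition}[Exact Coverage and Second-Order Efficiency]\label{prop:band}
There are constants $A$ and $A'$ such that the following hold for $N$ large.
\begin{enumerate}
\item For all $(g,\mu,\varsigma)$ and all $Q\in\mathbf Q$, $Q(\widehat{LCB}\le W_g(Q))\ge1-\alpha$.
\item If $P$ satisfies Assumption \ref{ass:reg}, $\mu=m$, and $\varsigma=\sigma_g$, then
\[
P\Big(\widehat{LCB}\ge W_g-\lambda\sigma_g+\omega\sigma_g\gamma_g/N-CN^{-3/2}\Big)\ge\beta.
\]
\end{enumerate}
\end{proposition}

The estimating equation is of the type used by \citet{Catoni}. Its quadratic term makes the band conservative whenever $\varsigma$ is wrong. The cubic term removes the effect of skewness when $\varsigma$ is right, much as in the transformation of \citet{Hall}. The noise $U$ is a standard smoothing device \citep[cf.][Chapter XVI]{Feller} and takes the place of Cram\'er's condition.

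\section{Conclusion}\label{sec:concl}

We have measured the value of suboptimal policies for one-sided inference on the optimal welfare without restricting the form of the band. Whenever this value is of larger order than $N^{-3/2}$, it agrees asymptotically with the criterion of PS maximized over randomized policies. Under a margin condition, its worst case has order $N^{-(1+\min\{\delta,2\})/2}$, with an explicit constant when $\delta<2$.

\begin{thebibliography}{99}\small

\bibitem[Armstrong and Koles\'ar(2018)]{AK} Armstrong, T. B. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.

\bibitem[Barankin(1949)]{Barankin} Barankin, E. W. (1949). Locally best unbiased estimates. \emph{Annals of Mathematical Statistics} 20, 477--501.

\bibitem[Bastani et~al.(2025)]{BBM} Bastani, H., O. Bastani, and B. McLaughlin (2025). Beating the winner's curse via inference-aware policy optimization. arXiv:2510.18161.

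\bibitem[Bickel et~al.(1981)]{BCvZ} Bickel, P. J., D. M. Chibisov, and W. R. van Zwet (1981). On efficiency of first and second order. \emph{International Statistical Review} 49, 169--175.

\bibitem[Catoni(2012)]{Catoni} Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. \emph{Annales de l'IHP Probabilit\'es et Statistiques} 48, 1148--1185.

\bibitem[Chernozhukov et~al.(2025)]{CLRS} Chernozhukov, V., S. Lee, A. M. Rosen, and L. Sun (2025). Policy learning with confidence. Working paper.

\bibitem[Donoho(1994)]{Donoho} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.

\bibitem[Duchi and Namkoong(2019)]{DN} Duchi, J. and H. Namkoong (2019). Variance-based regularization with convex objectives. \emph{Journal of Machine Learning Research} 20.

\bibitem[Feller(1971)]{Feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II (2nd ed.). Wiley.

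\bibitem[Hall(1992)]{Hall} Hall, P. (1992). On the removal of skewness by transformation. \emph{Journal of the Royal Statistical Society B} 54, 221--228.

\bibitem[Hirano and Porter(2012)]{HP} Hirano, K. and J. Porter (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.

\bibitem[Kitagawa and Tetenov(2018)]{KT} Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.

\bibitem[Lehmann and Romano(2005)]{LR} Lehmann, E. L. and J. P. Romano (2005). \emph{Testing Statistical Hypotheses} (3rd ed.). Springer.

\bibitem[Luedtke and van der Laan(2016)]{LvdL} Luedtke, A. and M. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics} 44, 713--742.

\bibitem[Manski(2004)]{Manski} Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica} 72, 1221--1246.

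\bibitem[Martinez-Taboada and Ramdas(2026)]{MR} Martinez-Taboada, D. and A. Ramdas (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

\bibitem[Ming et~al.(2026)]{Ming} Ming, J., A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

\bibitem[Namkoong(2026)]{Namkoong} Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

\bibitem[Pfanzagl(1985)]{Pfanzagl} Pfanzagl, J. (1985). \emph{Asymptotic Expansions for General Statistical Models}. Springer.

\bibitem[Ponomarev and Semenova(2024)]{PS} Ponomarev, K. and V. Semenova (2024). On the lower confidence band for the optimal welfare in policy learning. arXiv:2410.07443, version of September 2025.

\bibitem[Romano and Wolf(2000)]{RW} Romano, J. P. and M. Wolf (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Annals of Statistics} 28, 756--778.

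\bibitem[Shi et~al.(2020)]{SLS} Shi, C., W. Lu, and R. Song (2020). Breaking the curse of nonregularity with subagging: Inference of the mean outcome under optimal treatment regimes. \emph{Journal of Machine Learning Research} 21.

\bibitem[Tsybakov(2004)]{Tsybakov} Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. \emph{Annals of Statistics} 32, 135--166.

\bibitem[Whitehouse et~al.(2025)]{Whitehouse} Whitehouse, J., Q. Chen, M. Austern, and V. Syrgkanis (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

\bibitem[Xu and Guo(2025)]{XG} Xu, S. and X. Guo (2025). Optimal inference of the mean outcome under optimal treatment regime. Working paper.

\bibitem[Zhu and Duchi(2026)]{ZD} Zhu, Y. and J. C. Duchi (2026). Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

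\end{thebibliography}

\appendix

\section{Proofs for Sections 3--5}\label{app:A}

Write $\epsilon=N^{-1/2}$, and let $\|\cdot\|$ be the $L^2(P)$ norm. After two lemmas, we prove Proposition \ref{prop:band} and then Propositions \ref{prop:bound}--\ref{prop:main}. The lower bound in Part 3 of Proposition \ref{prop:main} is proved in Appendix \ref{app:B}.

\subsection{Auxiliary Statements}

Conditioning on $X$ gives, for randomized policies $g$ and $g'$,
\begin{equation}\label{eq:cov}
\E[\psi_g\mid D,X]=\sum_dg_d(X)m(d,X),\qquad
\Cov(\psi_g,\psi_{g'}\mid X)=\sum_dg_d(X)g'_d(X)\frac{\sigma^2(d,X)}{\pi_d(X)}.
\end{equation}

\begin{lemma}[Curvature of the criterion]\label{lem:geom}
Let Assumption \ref{ass:reg} hold.
\begin{enumerate}
\item We have $\us\le\sigma_g\le C$, $|u_g|\le C$, and $c\|g-g'\|\le\|u_g-u_{g'}\|\le C\|g-g'\|$. The maps $g\mapsto W_g,\sigma_g,\gamma_g$ are $C$-Lipschitz in $\|\cdot\|$.
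\item For $t>0$, the maximizer $g^t$ exists and is unique, and for all $g\in\mathcal C$,
\begin{align}
W_g-t\sigma_g\E[u_gu_{g^t}]&\le V(t),\label{eq:foc}\\
V(t)-(W_g-t\sigma_g)&\ge ct\|g-g^t\|^2.\label{eq:growth}
\end{align}
\item For $t,t'>0$, $\|g^t-g^{t'}\|\le C|t-t'|/t$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part 1.} By Cauchy--Schwarz, $\sum_dg_d^2/\pi_d\ge1$, so \eqref{eq:cov} gives $\sigma_g\ge\us$. The upper bounds and the Lipschitz properties follow from $|\psi_g|\le C$ and $|\psi_g-\psi_{g'}|\le C|g(X)-g'(X)|$. For the remaining inequality, put $e_d=g_d/\sigma_g-g'_d/\sigma_{g'}$. By \eqref{eq:cov},
\[
\|u_g-u_{g'}\|^2\ge\E[\Var(u_g-u_{g'}\mid X)]\ge\us^2(\|e_0\|^2+\|e_1\|^2).
\]
Since $e_0+e_1=1/\sigma_g-1/\sigma_{g'}$, we have $g-g'=\sigma_g\{e_1-g'(e_0+e_1)\}$. The claim follows.

\textbf{Part 2.} The score is affine in $g$, so the criterion is concave and continuous. It is therefore weakly upper semicontinuous and attains its maximum on the weakly compact set $\mathcal C$. At a maximizer $g^t$, the derivative in the direction $g-g^t$ is nonpositive, which is \eqref{eq:foc}. Substituting $\E[u_gu_{g^t}]=1-\|u_g-u_{g^t}\|^2/2$ and using Part 1 gives \eqref{eq:growth}, and hence uniqueness.

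\textbf{Part 3.} Add \eqref{eq:growth} for $(t,g^{t'})$ and for $(t',g^t)$ to obtain
\[
ct\|g^t-g^{t'}\|^2\le(t'-t)(\sigma_{g^t}-\sigma_{g^{t'}})\le C|t-t'|\,\|g^t-g^{t'}\|.\qedhere
\]
\end{proof}

\begin{lemma}[Smoothed Edgeworth expansion]\label{lem:edge}
For each $K\ge1$ there is $A>0$ with the following property. Let $\xi_i$ be i.i.d. and independent of $U$, with $|\xi_i|\le K$, standard deviation $v\ge1/K$, and skewness $\gamma$. Then $T=\epsilon\{\sum_{i\le N}(\xi_i-\E\xi_i)+AU\}$ satisfies
\begin{equation}\label{eq:edge}
\sup_x\Big|\Pr(T\le vx)-\Phi(x)+\frac{\epsilon\gamma}{6}(x^2-1)\Phi'(x)\Big|=O(\epsilon^2).
\end{equation}
For fixed $p\in(0,1)$, its $p$-quantile is $v\{z_p+\epsilon\gamma(z_p^2-1)/6\}+O(\epsilon^2)$. The constants depend only on $K$ and $p$.
\end{lemma}

\begin{proof}
The variable $U$ is symmetric with finite variance, so its characteristic function satisfies $|1-\chi_U(y)|\le Cy^2$. Also, $\chi_U$ vanishes outside $[-1,1]$, being proportional to the fourfold convolution of $\one_{[-1/4,1/4]}$.

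Let $\chi_N$ be the characteristic function of the standardized sum of the $\xi_i$. Let $\chi_*(y)=e^{-y^2/2}(1+\epsilon\gamma(iy)^3/6)$. By Taylor's theorem, there is $c_0>0$ such that, for $|y|\le c_0\sqrt N$, we have $\chi_N(y)=e^{-y^2/2+z}$ with
\[
z=\epsilon\gamma(iy)^3/6+O(\epsilon^2y^4),\qquad |z|\le C\epsilon|y|^3\le y^2/4.
\]
Since $|e^z-1-z|\le|z|^2e^{|z|}$, on this range $|\chi_N-\chi_*|\le C\epsilon^2(y^4+y^6)e^{-y^2/4}$.

Take $A=K/c_0$. Then $\chi_U(A\epsilon y/v)=0$ outside the range. Writing $\chi_N\chi_U-\chi_*=(\chi_N-\chi_*)\chi_U-\chi_*(1-\chi_U)$, we get for all $y$
\[
|\chi_N(y)\chi_U(A\epsilon y/v)-\chi_*(y)|\le C\epsilon^2(y^2+y^6)e^{-y^2/4}.
\]
Dividing by $|y|$ and integrating gives \eqref{eq:edge} by Fourier inversion. The distribution function of $T$ is continuous and strictly increasing. The approximation in \eqref{eq:edge} equals $p+O(\epsilon^2)$ at $z_p+\epsilon\gamma(z_p^2-1)/6$, and its slope near that point is bounded below for $N$ large. This gives the quantile.
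\end{proof}

\subsection{Proof of Proposition \ref{prop:band}}

\textbf{Step 1 (Coverage).} Fix $Q\in\mathbf Q$ and put $T=T_N(W_g(Q))$. Coverage fails exactly when $T>a/2+A'\epsilon^2$. Under $Q$, the variable $\xi=(\psi_{g,\mu}-W_g(Q))/\varsigma$ has mean zero and $|\xi|\le C$. Let $v^2=\E_Q\xi^2$ and $k=\E_Q\xi^3$. Then
\[
\sqrt N\,\E_Qf_N(\xi)=-\frac a2v^2+\frac{2a^2+1}{6}\epsilon k,\qquad \Var_Qf_N(\xi)=v^2-a\epsilon k+O(\epsilon^2),
\]
and the third central moment of $f_N(\xi)$ is $k+O(\epsilon)$. Put $v_0=\min\{1,a\sqrt\alpha/4\}$. Take $A$ from Lemma \ref{lem:edge}, with a constant $K\ge2/v_0$ that bounds the summands in this step and the next.

If $v<v_0$, Chebyshev's inequality gives $Q(T>a/2)\le(v_0^2+C\epsilon)/(a/2-C\epsilon)^2\le\alpha$ for $N$ large. If $v\ge v_0$, Lemma \ref{lem:edge} shows that the $(1-\alpha)$-quantile of $T$ is
\[
\frac a2-\frac a2(v-1)^2+\epsilon k\Big(\frac{2a^2+1}{6}-\frac{a^2}{2v}+\frac{a^2-1}{6v^2}\Big)+O(\epsilon^2).
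\]
The last bracket vanishes at $v=1$, so it is $O(|v-1|)$ on $[v_0,\infty)$. Since $-\frac a2(v-1)^2+C\epsilon|v-1|\le C^2\epsilon^2/(2a)$, the quantile is at most $a/2+A'\epsilon^2$ for a suitable constant $A'$.

\medskip\noindent\textbf{Step 2 (Efficiency).} Let $t=W_g-r\epsilon\sigma_g$ with $0\le r\le2(a+b)$. The summands of $T_N(t)$ are now $f_N(u_g+r\epsilon)$. Under $P$, their mean multiplied by $\sqrt N$ is $r-a/2+\epsilon\gamma_g(2a^2+1)/6+O(\epsilon^2)$. Their variance is $1-a\epsilon\gamma_g+O(\epsilon^2)$, and their skewness is $\gamma_g+O(\epsilon)$. By Lemma \ref{lem:edge}, the $(1-\beta)$-quantile of $T_N(t)$ is
\[
r-\frac a2-b+\epsilon\gamma_g\Big(\frac{2a^2+1}{6}+\frac{ab}{2}+\frac{b^2-1}{6}\Big)+O(\epsilon^2).
\]
The bracket equals $\omega$. For $r=a+b-\omega\epsilon\gamma_g+C\epsilon^2$ with $C$ large, the quantile exceeds $a/2+A'\epsilon^2$. Hence $P(\widehat{LCB}\ge t)\ge\beta$. \qed

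\subsection{Proof of Proposition \ref{prop:bound}}

Since $\beta>\alpha$, we have $|B_N|\le M/2$, so it suffices to consider $N$ large.

\medskip\noindent\textbf{Step 1 (Attainment).} If $g$ is a finite mixture of policies in $\G$, then $W_g(Q)\le\sup_{G\in\G}W_G(Q)$ for every $Q$. Proposition \ref{prop:band} therefore gives
\[
B_N(\G;P)\ge W_g-\lambda\sigma_g+\omega\epsilon^2\sigma_g\gamma_g-C\epsilon^3.
\]
Letting $g\to g^\lambda$ in $L^2(P)$ proves the lower bound on $B_N$.

\medskip\noindent\textbf{Step 2 (A least favorable distribution).} For a constant $K$ to be chosen, put
\[
r=a+b-\omega\epsilon\gamma_{g^\lambda}-K\epsilon^2,\qquad t=r\epsilon,\qquad u=u_{g^t},\qquad\gamma=\gamma_{g^t}.
\]
Take $N$ so large that $K\epsilon\le1$. Then $r=a+b+O(\epsilon)$, and no constant in Steps 2--4 depends on $K$. By Lemma \ref{lem:geom},
\begin{equation}\label{eq:stable}
\gamma=\gamma_{g^\lambda}+O(\epsilon),\qquad\sigma_{g^t}=\sigma_{g^\lambda}+O(\epsilon).
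\end{equation}
Define $Q$ by $dQ/dP=1-tu$. By \eqref{eq:cov}, $\E[u\mid D,X]$ does not depend on $D$, so $Q\in\mathbf Q$. By \eqref{eq:score} and \eqref{eq:foc},
\begin{equation}\label{eq:null}
W_G(Q)=\E[(1-tu)\psi_G]=W_G-t\sigma_G\E[u_Gu]\le V(t)\qquad\text{for all }G\in\G.
\end{equation}

\medskip\noindent\textbf{Step 3 (The smoothed likelihood ratio test).} Let
\[
\xi=-t^{-1}\log(1-tu)=u+tu^2/2+t^2u^3/3+O(t^3),\qquad T_0=\epsilon\sum_{i=1}^N\xi(Z_i).
\]
Then $dP^N/dQ^N=e^{rT_0}$, and
\begin{align*}
\E_P\xi&=t/2+t^2\gamma/3+O(t^3),&\Var_P\xi&=1+t\gamma+O(t^2),\\
\E_Q\xi&=-t/2-t^2\gamma/6+O(t^3),&\Var_Q\xi&=1+O(t^2).
\end{align*}
The skewness of $\xi$ is $\gamma+O(t)$ under both laws. Put $T=T_0+A\epsilon U$, with $A$ from Lemma \ref{lem:edge}. Let $q_0$ be the $(1-\alpha)$-quantile of $T$ under $Q$, and let $q_1$ be its $(1-\beta)$-quantile under $P$. Both are bounded, and the lemma gives
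\[
q_1-q_0=r-(a+b)+\epsilon\gamma\Big(\frac{r^2}{2}-\frac{br}{2}+\frac{b^2-a^2}{6}\Big)+O(\epsilon^2).
\]
The last bracket is $\omega+O(\epsilon)$. By \eqref{eq:stable}, $q_0-q_1\ge(K-C)\epsilon^2$. For $K>C$, \eqref{eq:edge} then yields
\begin{equation}\label{eq:smoothpower}
P(T>q_0)\le\beta-(cK-C)\epsilon^2.
\end{equation}

\medskip\noindent\textbf{Step 4 (Arbitrary tests).} Let $\phi$ be any test with $\E_Q\phi\le\alpha$. The test $\phi'=\one\{T>q_0\}$ has $\E_Q\phi'=\alpha$, so
\[
\E_P[\phi-\phi']\le\E_Q\big[(\phi-\phi')(e^{rT_0}-e^{rq_0})\big].
\]
The integrand is nonpositive unless $|T_0-q_0|\le A\epsilon|U|$. On that event it is at most $rA\epsilon|U|(e^{rT_0}+e^{rq_0})$. By the Berry--Esseen theorem, the event has conditional probability at most $C\epsilon(1+|U|)$ given $U$, under both $P$ and $Q$. Since $\E U^2<\infty$, we obtain $\E_P[\phi-\phi']\le C\epsilon^2$.

\medskip\noindent\textbf{Step 5 (Conclusion).} By \eqref{eq:smoothpower} and Step 4, we can fix $K$ so that every test with $\E_Q\phi\le\alpha$ has $\E_P\phi<\beta$. If $L$ is valid for $\G$, then $\one\{L>V(t)\}$ is such a test, by \eqref{eq:null}. Therefore, using \eqref{eq:stable},
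\[
B_N(\G;P)\le V(t)\le V(\lambda)+(\lambda-t)\sigma_{g^t}=V(\lambda)+\omega\epsilon^2\sigma_{g^\lambda}\gamma_{g^\lambda}+O(\epsilon^3).
\]
This is the upper bound. \qed

\subsection{Proof of Proposition \ref{prop:gap}}

Apply Proposition \ref{prop:bound} to $\G$ and to $\{G^*\}$, and subtract:
\[
\Gamma_N-\oD_N=\omega\epsilon^2(\sigma_{g^\lambda}\gamma_{g^\lambda}-\sigma_{G^*}\gamma_{G^*})+O(\epsilon^3).
\]
By \eqref{eq:growth}, $\|g^\lambda-\one_{G^*}\|^2\le C\oD_N/\epsilon$. Part 1 of Lemma \ref{lem:geom} now gives
\begin{equation}\label{eq:gapdiff}
|\Gamma_N-\oD_N|\le C\big(\epsilon^{3/2}\oD_N^{1/2}+\epsilon^3\big).
\end{equation}
If $\oD_N\le\epsilon^3$, both square roots are $O(\epsilon^{3/2})$. Otherwise, divide \eqref{eq:gapdiff} by $\Gamma_N^{1/2}+\oD_N^{1/2}$. \qed

\subsection{Proof of Proposition \ref{prop:first}}

For a randomized policy $g$, let $h=|g-\one_{G^*}|$ be the probability of departing from $G^*$, and let $R=W_{G^*}-W_g=\E[h|\tau|]$. By \eqref{eq:cov},
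\begin{align}
\Cov(\psi_g,\psi_{G^*})&=\sigma_{G^*}^2-\E[hv_*]+O(R),\label{eq:covstar}\\
\sigma_{G^*}^2-\sigma_g^2&=\E[(2h-h^2)v_*-h^2v_\circ]+O(R).\label{eq:vargap}
\end{align}
Combining \eqref{eq:covstar} with $\sigma_g=\Cov(\psi_g,\psi_{G^*})/\sigma_{G^*}+\sigma_g\|u_g-u_{G^*}\|^2/2$ gives
\[
\frac{\Delta_g}{\lambda}=\E\Big[h\Big(\frac{v_*}{\sigma_{G^*}}-\frac{|\tau|}{\lambda}\Big)\Big]-\frac{\sigma_g}{2}\|u_g-u_{G^*}\|^2+O(R).
\]
If $\Delta_g\ge0$, then $R\le C\lambda$. Hence $\oD_N/\lambda\le I_N+C\lambda$.

Conversely, take $h=y\one\{|\tau|<\lambda v_*/\sigma_{G^*}\}$ with $y\in[0,1]$. Again $R\le C\lambda$, and $\Delta_g/\lambda\ge yI_N-Cy^2-C\lambda$. Since $I_N$ is bounded, we may choose $y=cI_N$ and obtain $\oD_N/\lambda\ge cI_N^2-C\lambda$. Finally, $\oD_N\le C\epsilon$ and \eqref{eq:gapdiff} give $\Gamma_N=\oD_N+O(\epsilon^2)$. \qed

\subsection{Proof of Proposition \ref{prop:main}: Constants and Upper Bounds}

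Let $\mathcal H=\{0,1\}$ for deterministic policies and $\mathcal H=[0,1]$ for randomized ones. Define
\[
q(h)=\frac{(2h-h^2)\ov-h^2\uv}{2\sqrt{\uv}},\qquad J(y)=\max_{h\in\mathcal H}\{q(h)-hy\},\quad y\ge0.
\]
With $y_0=\ov/\sqrt{\uv}$, the two cases give, respectively,
\[
J(y)=\Big(\frac{\ov-\uv}{2\sqrt{\uv}}-y\Big)_+\qquad\text{and}\qquad J(y)=\frac{\sqrt{\uv}\,(y_0-y)_+^2}{2(\ov+\uv)}.
\]
In both cases $J$ is nonincreasing and vanishes beyond $y_0$. The number $K_{\mathcal H}=\eta^{-\delta}\int_0^\infty J(y)\delta y^{\delta-1}dy$ equals $K_0$ in the first case and $K_1$ in the second.

\medskip\noindent\textbf{Step 1 (Upper bound in Part 1).} It suffices to consider $g$ with $\Delta_g\ge0$, so that $\sigma_g\le\sigma_{G^*}$ and $R\le C\lambda$. Uniformly over such $g$ and over $\mathbf P$,
\[
\|h\|^2\le\E h\le P(|\tau|<\sqrt\lambda)+R/\sqrt\lambda=o(1).
\]
Since $\uv\le v_*,v_\circ\le\ov$, we have $\sigma_{G^*}^2\ge\uv$, and so $\sigma_{G^*}+\sigma_g\ge2\sqrt{\uv}-o(1)$. By \eqref{eq:vargap},
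\[
\Delta_g\le(1+o(1))\lambda\,\E[q(h)]-(1-C\lambda)\E[h|\tau|]\le\lambda'\,\E[J(|\tau|/\lambda')]
\]
for some $\lambda'=(1+o(1))\lambda$ that does not depend on $(P,g)$. By Assumption \ref{ass:margin} and monotonicity of $J$, the right side is at most
\[
\lambda'\int_0^1J(\eta x^{1/\delta}/\lambda')\,dx\le K_{\mathcal H}(\lambda')^{1+\delta}.
\]

\medskip\noindent\textbf{Step 2 (Lower bound in Part 1).} Any $P\in\mathbf P$ has $m(d,x)^2+\us^2\le M^2/4$ and $\operatorname{ess\,sup}|\tau|\ge\eta$. Since $\mathbf P$ is nonempty, $\eta^2/4+\us^2\le M^2/4$. Thus there are distributions on $[-M/2,M/2]$ with means $\pm\eta/2$ and variance $\us^2$.

Let $X$ be uniform on $[0,1]$, and put $p=(y_0\lambda/\eta)^\delta$. For $x>p$, set $\pi(x)=1-\kappa-1/N$, and give $Y(1)$ and $Y(0)$ the two distributions just described. For $x\le p$, set $\pi(x)=\kappa+1/N$, $Y(1)=\pm M/2$, and $Y(0)=-\eta x^{1/\delta}\pm\us$, with equally likely signs. For $N$ large, this DGP lies in $\mathbf P$ and has $G^*=\X$.

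Let $h(x)$ attain $J(\tau(x)/\lambda)$ for $x\le p$, and let $h(x)=0$ otherwise. Both $\sigma_g^2$ and $\sigma_{G^*}^2$ tend to $\uv$. On $[0,p]$ we have $v_*\to\ov$ and $v_\circ\to\uv$. Also $R=O(\lambda p)$. By \eqref{eq:vargap},
\[
\Delta_g=\lambda\int_0^pJ(\eta x^{1/\delta}/\lambda)\,dx+o(\lambda p)=(K_{\mathcal H}+o(1))\lambda^{1+\delta}.
\]

\medskip\noindent\textbf{Step 3 (Exact gap).} For $\delta<2$, we have $N^{3/2}\lambda^{1+\delta}\to\infty$, so Part 2 follows from Part 1 and Proposition \ref{prop:gap}. For $\delta\ge2$, the class $\mathbf P$ is contained in the class with exponent $2$. Hence $\sup_{\mathbf P}\oD_N=O(\epsilon^3)$, and Proposition \ref{prop:gap} gives the upper bound in Part 3. When $\delta=\infty$, \eqref{eq:vargap} also gives $\Delta_g\le(C\lambda-\eta)\E h$, so $\oD_N=0$ for $N$ large, as stated in the text. \qed

\section{Proof of Proposition \ref{prop:main}: Saturation at $N^{-3/2}$}\label{app:B}

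An increasing affine transformation of outcomes multiplies $\Gamma_N$ by its slope. We may therefore assume that the outcome range is $[-2,6]$ and that $\eta,\us<1$. Set $\pi\equiv1/2$. It suffices to treat $\delta=\infty$, because that class is contained in all the others.

\subsection{The Data Generating Process}

Call an individual \emph{rare} if $X=1$ and \emph{common} otherwise. Let $w\in(0,1/10]$ be an absolute constant, fixed in Step 2 below. For $r\in[7,10]$ and $h=O(\epsilon)$, define $P_{r,h}$ as follows.
\begin{itemize}
\item $X\in\{0,1\}$, and the odds of $X=1$ are $re^h/N$.
\item For common individuals, $Y(1)=\pm1$ with probabilities proportional to $e^{\pm h}$, and $Y(0)$ is uniform on $\{-2,0\}$.
\item For rare individuals, $Y(1)$ equals $5(1+w)$ or $-(1+w)$ with probabilities proportional to $e^{3h}$ and $e^{-3h}$, and $Y(0)$ is uniform on $\{0,2\}$.
\end{itemize}
All conditional variances and both treatment effects are at least $1-o(1)$. For $N$ large, therefore, $P_{r,h}\in\mathbf P$ and $G^*=\X$ up to a null set.

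Coverage is required at every $Q\in\mathbf Q$, so we attach a label to every possible observation. A treated common outcome in $[-1,1]$ is first rounded at random to one of the endpoints, preserving its mean. The same is done for a treated rare outcome in $[-(1+w),5(1+w)]$. The labels, and an integer score $s$ for each, are:
\begin{center}
\begin{tabular}{clr}
\toprule
Label&Observation after rounding&$s$\\\midrule
$+$&common, treated, $Y=1$&$1$\\
$-$&common, treated, $Y=-1$&$-1$\\
$0$&common, untreated&$0$\\
$1$&rare, treated, $Y=5(1+w)$&$4$\\
$2$&rare, treated, $Y=-(1+w)$&$-2$\\
$3$&rare, untreated, $Y\ge0$&$1$\\
$4$&anything else&$0$\\\bottomrule
\end{tabular}
\end{center}
Let $S$ be the sum of the $N$ scores, and let $n=(n_1,\dots,n_4)$ count the labels $1$ to $4$. For a label distribution $p$, put $\nu=N(p_1,\dots,p_4)$ and $\ell(\nu)=5\nu_1-\nu_2$. For vectors, $|\cdot|$ is the $\ell_1$ norm.

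The label distribution of $P_{r,h}$ does not depend on $w$. Direct calculation gives
\begin{equation}\label{eq:lattice}
\frac{dP_{r,h}^N}{dP_{r,-h}^N}\propto e^{2hS},\qquad \E_{P_{r,h}}S=\frac N2\tanh h+r+O(\epsilon).
\end{equation}

\begin{lemma}[Welfare in terms of labels]\label{lem:labels}
Let $Q\in\mathbf Q$ have label distribution $p$. Then
\begin{equation}\label{eq:balance}
|\nu_1+\nu_2-\nu_3|\le\nu_4,\qquad N|p_++p_--p_0|\le\nu_4,
\end{equation}
and, for an absolute constant $C_1$,
\begin{equation}\label{eq:welflabel}
\frac N2\sup_GW_G(Q)\ge\E_pS+w\,\ell(\nu)_+-C_1\nu_4.
\end{equation}
If $\nu_4=0$, then $\frac N2W_\X(Q)=\E_pS+w\,\ell(\nu)$.
\end{lemma}

\begin{proof}
Half of each group is treated, which gives \eqref{eq:balance}. Consequently,
\[
\E_pS=N(p_+-p_-)+4\nu_1-2\nu_2+\nu_3=N(p_+-p_-)+\ell(\nu)+O(\nu_4).
\]
Rounding preserves means, and label $3$ has nonnegative outcomes. Hence
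\begin{align*}
\tfrac N2W_\X(Q)&=N\E_Q[DY]=N(p_+-p_-)+(1+w)\ell(\nu)+O(\nu_4),\\
\tfrac N2W_{\X\setminus\{1\}}(Q)&\ge N(p_+-p_-)-C\nu_4.
\end{align*}
The first line gives the last claim. Taking the larger of the two lines and using $(1+w)\ell_+\ge\ell+w\ell_+$ gives \eqref{eq:welflabel}.
\end{proof}

Let $U_0$ be uniform on $(0,1)$ and independent of everything else.

\begin{lemma}[Linearization of rejection probabilities]\label{lem:linear}
Fix $K$. Let $p^0$ be a label distribution with $|\nu^0|\le K$ and $|p^0_\pm-1/4|\le K\epsilon$, and let $|x|\le K\sqrt N$. Let $T$ be a function of $n$ with $|T(0)|\le K$ and $|T(n)-T(n')|\le K|n-n'|$. Put $F(p,T)=\Pr_p(S+T+U_0>x)$.

For $N$ large, there is $\rho\in[c\epsilon,C\epsilon]$, determined by $(p^0,x,N)$, such that the following hold whenever $d=N|p-p^0|\le N^{1/4}$. The constants depend only on $K$.
\begin{enumerate}
\item $\max_j\Pr_p(S=j)\le C\epsilon$.
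\item If $T$ is constant, then $F(p^0,T)=F(p^0,0)+\rho T+O(\epsilon^2)$.
\item $\big|F(p,T)-F(p^0,T)-\rho\,(\E_p[S+T]-\E_{p^0}[S+T])\big|\le C\epsilon^2d(1+d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ and $q^0$ be the laws of $s$ under $p$ and $p^0$, conditional on the label being $+$, $-$, or $0$. Then $N|q-q^0|\le Cd$, and both laws converge to $(1/4,1/2,1/4)$ on $\{-1,0,1\}$. On the period centered at zero, their characteristic functions are bounded in modulus by $e^{-cy^2}$ and satisfy
\[
|\chi_q(y)-\chi_{q^0}(y)|\le|y|\,|q-q^0|,\qquad|\chi_{q^0}(y)-1|\le|y|.
\]
Let $\varrho_{m,q}$ be the mass function of a sum of $m$ independent draws from $q$. For $N/2\le m\le N$, Fourier inversion gives $\varrho_{m,q}\le C\epsilon$. Since $\int|y|e^{-cNy^2}dy\le C\epsilon^2$, it also gives
\begin{equation}\label{eq:local}
|\varrho_{m,q}(j)-\varrho_{N,q^0}(j')|\le C\epsilon^2\big(|j-j'|+N-m+d\big).
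\end{equation}
For $m<N/2$, \eqref{eq:local} is trivial. Set $\rho=\varrho_{N,q^0}(\lfloor x\rfloor)$. Both $x$ and the mean of $\varrho_{N,q^0}$ are $O(\sqrt N)$, so $\rho\asymp\epsilon$ by the local limit theorem.

Part 1 follows by conditioning on $n$, because $\Pr_p(|n|>N/2)\le2|\nu|/N\le C\epsilon$.

Given $n$, the sum of $U_0$ and the scores of the labels $+,-,0$ has density $\varrho_{N-|n|,q}(\lfloor\cdot\rfloor)$. By \eqref{eq:local}, at points within $C(1+|n|)$ of $x$ this density equals
\begin{equation}\label{eq:density}
\rho+O\big(\epsilon^2(1+|n|+d)\big).
\end{equation}
The same holds for a sample of size $N-1$. Integrating \eqref{eq:density} over an interval of length $|T|$ and averaging over $n$ proves Part 2.

For Part 3, let $\xi=\one\{S+T+U_0>x\}-\rho(S+T)$ and $p^y=p^0+y(p-p^0)$. Since $\xi$ is symmetric in the observations,
\[
\frac{d}{dy}\E_{p^y}\xi=N\sum_j(p_j-p_j^0)(e_j-e_0),\qquad e_j=\E_{p^y}[\xi\mid\text{the last label is }j].
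\]
Condition on the counts $n$ among the first $N-1$ observations. Changing the last label from $0$ to $j$ shifts $S+T$ by a bounded amount that is determined by $n$ and $j$. By \eqref{eq:density}, the conditional rejection probability changes by $\rho$ times this amount, up to $O(\epsilon^2(1+|n|+d))$. Since $\E_{p^y}|n|\le K+d$, we get $|e_j-e_0|\le C\epsilon^2(1+d)$. Integrating over $y\in[0,1]$ completes the proof.
\end{proof}

\subsection{Proof of the Lower Bound}

Step 1 selects $P$ and a welfare level $\theta_0$. Steps 2 and 3 show that a valid band for the optimal welfare can certify $\theta_0$. Step 4 shows that the oracle falls short of it by order $\epsilon^3$.

\medskip\noindent\textbf{Step 1 (Calibration).} We find $r\in[7,10]$, $h\in[c\epsilon,C\epsilon]$, and an integer $k=O(\sqrt N)$ such that $\phi_0=\one\{S+U_0>k+1/2\}$ satisfies
\begin{equation}\label{eq:calib}
\E_{P_{r,-h}}\phi_0=\alpha-N^{-5/4},\qquad\E_{P_{r,h}}\phi_0=\beta+N^{-5/4}.
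\end{equation}
First take $r=8$ and $h=\zeta\epsilon$ with $\zeta\in[(a+b)/2,a+b]$. Under $P_{8,\pm h}$, the law of $\epsilon S$ approaches $\mathcal N(\pm\zeta/2,1/2)$ uniformly in $\zeta$. The threshold $x$ that solves $P_{8,-h}(S+U_0>x)=\alpha$ is $O(\sqrt N)$, unique, and continuous in $h$. The corresponding probability under $P_{8,h}$ tends to $\Phi(\sqrt2\zeta-a)$. By the intermediate value theorem, this probability equals $\beta$ at some $h_0$. Let $x_0$ be the threshold at $h_0$, and choose $k$ so that $y_*=k+1/2-x_0\in[0,1)$.

For $(y_+,y_-)\in[-1,2]^2$, put $r=8+(y_++y_-)/2$ and $h=h_0+(y_+-y_-)/N$. By \eqref{eq:lattice}, passing from $P_{8,\pm h_0}$ to $P_{r,\pm h}$ changes the mean of $S$ by $y_\pm+O(\epsilon)$. It changes the label distribution by $O(1/N)$. Lemma \ref{lem:linear} therefore gives $\rho_\pm\asymp\epsilon$ with
\[
\E_{P_{r,-h}}\phi_0=\alpha+\rho_-(y_--y_*)+O(\epsilon^2),\qquad
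\E_{P_{r,h}}\phi_0=\beta+\rho_+(y_+-y_*)+O(\epsilon^2).
\]
Each of these continuous functions is below its target in \eqref{eq:calib} when its own coordinate equals $-1$, and above it when that coordinate equals $2$. By the Poincar\'e--Miranda theorem, these sign conditions imply that both targets are met at some point of the square.

Fix this $(r,h)$. Put $P=P_{r,h}$, $Q_0=P_{r,-h}$, and $\theta_0=W_\X(Q_0)$. From now on, $p^0$ is the label distribution of $Q_0$, and $F$ and $\rho$ are as in Lemma \ref{lem:linear} with $x=k+1/2$. We have $\nu^0=(r/4,r/4,r/2,0)+O(\epsilon)$. In particular, $\nu^0_j\in(1,6)$ for $j\le3$, $\nu_4^0=0$, and $0<\ell(\nu^0)<11$.

\medskip\noindent\textbf{Step 2 (A test that loses no power).} Define
\[
e(\nu)=\prod_{j=1}^3\frac{\nu_j}{\nu_j^0}\exp\Big(1-\frac{\nu_j}{\nu_j^0}\Big)\in[0,1].
\]
Then $e(\nu^0)=1$ and $1-e(\nu)\ge c\min\{1,\sum_{j\le3}(\nu_j-\nu_j^0)^2\}$. If $n_j$ is Poisson with mean $\nu_j$ and $z_j=1-1/\nu_j^0\in(0,5/6)$, then
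\[
\E[n_jz_j^{n_j-1}]=\nu_je^{-\nu_j/\nu_j^0},\qquad\E[n_j(n_j-1)z_j^{n_j-2}]=\nu_j^2e^{-\nu_j/\nu_j^0}.
\]
Both integrands are bounded by an absolute constant. Taking products and linear combinations, we obtain a function $H(n_1,n_2,n_3)$ whose mean under independent Poisson counts is $e(\nu)(1+\ell(\nu))$. It satisfies $|H|\le C_0$ for an absolute constant $C_0$. Fix $w=\min\{1/10,1/(4C_0)\}$, and set
\begin{gather*}
T=w\big(H-\E_{Q_0}[H\mid S=k]\big)-(C_1+1)n_4,\\
\phi_1=\one\{S+T+U_0>k+1/2\},\qquad\phi_2=\phi_1\one\{|n|\le\log N\}.
\end{gather*}
Under $P$ and $Q_0$, we have $n_4=0$ and $|T|\le1/2$. Thus $\phi_1=\phi_0$ almost surely outside $\{S=k\}$. On that event, $\phi_1$ rejects with probability $1/2+T$ and $\phi_0$ with probability $1/2$. By construction, $\E_{Q_0}[T\mid S=k]=0$. By \eqref{eq:lattice}, the conditional law given $S=k$ is the same under $P$. Hence $\phi_1$ also satisfies \eqref{eq:calib}. Finally, $P(|n|>\log N)\le(C/\log N)^{\log N}=o(N^{-5/4})$, so $\E_P\phi_2\ge\beta$.

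\medskip\noindent\textbf{Step 3 (Validity for the optimal welfare).} Let $Q\in\mathbf Q$ satisfy $\sup_GW_G(Q)\le\theta_0$, and let $p$ be its label distribution. We show that $\E_Q\phi_2\le\alpha$. If $|\nu|>2\log N$, Chebyshev's inequality gives $\E_Q\phi_2\le4/|\nu|\le\alpha$. Suppose then that $|\nu|\le2\log N$. It is enough to show $F(p,T)\le\alpha$.

By Lemma \ref{lem:labels},
\begin{equation}\label{eq:nulllabel}
\E_pS-\E_{p^0}S\le w\ell(\nu^0)-w\ell(\nu)_++C_1\nu_4.
\end{equation}
Moving probability from label $-$ to label $+$ weakly increases $F(p,T)$, and it preserves $\nu$ and \eqref{eq:balance}. Moving all of it would make $\E_pS\ge N/3$. We may therefore assume equality in \eqref{eq:nulllabel}. Together with $\ell(\nu^0)>0$, this shows that $N(p_+-p_-)$ is within $C|\nu-\nu^0|$ of its value at $p^0$. By \eqref{eq:balance}, the same is true of $N(p_++p_-)$ and $Np_0$. Hence
\[
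d=N|p-p^0|\le C|\nu-\nu^0|\le C\log N.
\]

The counts $n$ are within total variation distance $|\nu|^2/N$ of independent Poisson counts with means $\nu$. Indeed, this is Le Cam's inequality for the total $|n|$, and the conditional laws given the total agree. Since $0\le e(\nu)\le1$,
\[
\E_pH-\E_{p^0}H\le\ell(\nu)_+-\ell(\nu^0)-(1-e(\nu))+C\epsilon^2\log^2N.
\]
Combining this with \eqref{eq:nulllabel} gives
\begin{align*}
\E_p[S+T]-\E_{p^0}[S+T]&\le-w(1-e(\nu))-\nu_4+C\epsilon^2\log^2N\\
&\le-c\min\{1,d^2\}+C\epsilon^2\log^2N.
\end{align*}
By Part 3 of Lemma \ref{lem:linear} and Step 2,
\[
F(p,T)\le\alpha-N^{-5/4}+\big[C\epsilon^2d(1+d)-c\epsilon\min\{1,d^2\}\big]+C\epsilon^3\log^2N.
\]
The bracket is at most $C\epsilon^3$ for $d\le1$, and it is negative for $1<d\le C\log N$ when $N$ is large. Thus $F(p,T)\le\alpha$.

It follows that the band equal to $\theta_0$ when $\phi_2=1$, and to $-2$ otherwise, is valid for the class $\G$ of all policies. By Step 2,
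\begin{equation}\label{eq:achieve}
B_N(\G;P)\ge\theta_0.
\end{equation}

\medskip\noindent\textbf{Step 4 (The oracle falls short).} Define $Q_1\in\mathbf Q$ with the same support and the same untreated outcome distributions as $Q_0$. Its label distribution $p^1$ is determined by $\pi\equiv1/2$ and
\[
\nu^1_1=1,\qquad\nu^1_2=5-\ell(\nu^0)+2/w>0,\qquad\E_{p^1}S=\E_{p^0}S+2.
\]
Then $N|p^1-p^0|\le C$ and $w\ell(\nu^1)=w\ell(\nu^0)-2$. By Lemma \ref{lem:labels}, $W_\X(Q_1)=\theta_0$.

Let $c_*\in(0,1)$. Suppose that $L$ is valid for $\{G^*\}$ and that $P(L\ge t)\ge\beta$ for some $t>\theta_0-c_*\epsilon^3$. Put $\phi=\one\{L\ge t\}$. In $Q_0$ or $Q_1$, moving probability $c_*\epsilon^3/4$ from label $+$ to label $-$ lowers $W_{G^*}$ to $\theta_0-c_*\epsilon^3<t$. The Kullback--Leibler divergence of this change is $O(c_*^2\epsilon^6)$ per observation. By validity and Pinsker's inequality,
\begin{equation}\label{eq:oraclesize}
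\E_{Q_j}\phi\le\alpha+Cc_*\epsilon^2,\qquad j=0,1.
\end{equation}
On the other hand, Lemma \ref{lem:linear} and \eqref{eq:calib} give
\[
Q_1(S>k)=F(p^1,-1/2)=\alpha+\tfrac32\rho+O(\epsilon^2).
\]
Therefore $\xi=(1-\phi)\one\{S>k\}$ satisfies $\E_{Q_1}\xi\ge\rho$ for $N$ large.

We next transfer this bound to $Q_0$. Let $\Lambda=dQ_1^N/dQ_0^N$. The likelihood ratio of one observation is $1+O(1/N)$ on the labels $+,-,0$ and is bounded on the labels $1,2,3$. Hence $\E_{Q_0}\Lambda^3\le C$, and the normalized measure $\Lambda^3Q_0^N$ is a product measure whose label distribution is within $O(1/N)$ of $p^0$. By Part 1 of Lemma \ref{lem:linear}, $\E_{Q_0}[\Lambda^3\one\{S=j\}]\le C\epsilon$ for all $j$. For $K>0$ and $j\ge1$, use $\Lambda\le Kj+\Lambda^3/(Kj)^2$ on $\{S=k+j\}$. Summing over $j$,
\[
\rho\le\E_{Q_0}[\xi\Lambda]\le K\,\E_{Q_0}[\xi(S-k)]+C\epsilon/K^2.
\]
Taking $K$ to be a large constant gives $\E_{Q_0}[\xi(S-k)]\ge c\epsilon$.

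By \eqref{eq:lattice}, $dP^N/dQ_0^N=\Lambda_0e^{2h(S-k)}$ for a number $\Lambda_0$. By \eqref{eq:calib}, $\Lambda_0\ge P(S\le k)\ge(1-\beta)/2$. The product $(\phi_0-\phi)(e^{2h(S-k)}-1)$ is nonnegative, and it is at least $2h\xi(S-k)$ on $\{S>k\}$. Thus
\[
\Lambda_0^{-1}\E_P[\phi_0-\phi]-\E_{Q_0}[\phi_0-\phi]\ge2h\,\E_{Q_0}[\xi(S-k)]\ge c\epsilon^2.
\]
By \eqref{eq:calib}, \eqref{eq:oraclesize}, and $\E_P\phi\ge\beta$, the left side is at most $CN^{-5/4}+Cc_*\epsilon^2$. The constants $c$ and $C$ do not depend on $c_*$, so this is a contradiction for $c_*$ small and $N$ large.

Hence $B_N(\{G^*\};P)\le\theta_0-c_*\epsilon^3$. With \eqref{eq:achieve}, this gives $\Gamma_N(P)\ge c_*N^{-3/2}$. \qed

\end{document}
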